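# 1-Bit Matrix Completion with an Unknown Flipping Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust 1-bit matrix completion seeks a real low-rank matrix from a sample of dithered signs, each flipped with probability $a$. Existing guarantees take $a$ as an input. We ask whether the data reveal it. For the logistic, probit and Laplacian models, we prove that two different rates can explain the same observations only if the matrix splits into a bounded number of blocks, each with constant rows or constant columns. We then determine the cost of not knowing $a$. When a constant fraction of the entries, $n$ in total, is observed, the shortest confidence set for $a$ that is valid for all bounded matrices of rank at most $r$ has width $\Theta(n^{-1/(2\kappa)})$ for an integer $\kappa$. Away from the block matrices, $\kappa=1$ for the probit model, while its largest value is $\lfloor r/2\rfloor$ for the logistic model and $r-1$ for the Laplacian model ($r\ge2$). Under the probit model, the matrix is therefore recovered at the same rate as when $a$ is known. Under the other two models, this can fail precisely when $r\ge6$ and $r\ge4$, respectively.

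## 1 Introduction

Matrix completion is the task of filling in a low-rank matrix from a sample of its entries [5]. A recommender system that collects likes and dislikes sees only one bit per sampled entry. Davenport et al. [8] showed that the real matrix $M$ can still be estimated if that bit equals $+1$ with probability $f(M_{ij})$ for a known link $f$. Shen, Awasthi and Li [21] then let each bit be flipped with a random probability $\tau$. They observed that only $a=\mathbb E[\tau]$ matters, and built their estimator from this number.

It is not clear how one would come to know $a$. The unflipped bits are never seen, no entry is seen twice, and there are no covariates. Flipping pulls every probability toward $1/2$, and so does shrinking $M$, so careless users resemble indifferent ones. The experiments in [21] suggest that an overestimate of $a$ suffices for predicting signs, but a wrong value distorts the magnitudes.

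Only the low rank can separate the two effects. We therefore ask: **(a)** for which matrices do the observations determine the flipping rate; **(b)** when they do, what is the price of not being told it?

**Contribution.** For (a), we show that ambiguity forces a block structure whose number of blocks does not depend on the dimensions. This holds for every bounded low-rank matrix, with no genericity assumption. For (b), we give an estimator and a confidence set, together with a lower bound that matches them when a constant fraction of the entries is observed.

The rates depend on the link in an unexpected way. The probit model has the weakest guarantee of the three in [21], yet it is the only one that adapts at no cost for every rank. The hardest instances for the other two are the additive matrices $M_{ij}=u_i+v_j$.

### 1.1 Related Work

The theory of 1-bit matrix completion treats the map from $M_{ij}$ to the law of the observed bit as known. This includes the early bounds [8, 4], the nearly minimax rates for exactly low-rank matrices [16], the robust estimator of [21], and recent work on inference [15]. Methods for an unknown monotone link [11] or an unknown graphon [22] estimate the mean of the observations. They do not separate $M$ from the noise level.

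With observed covariates, Hausman et al. [14] identify misclassification rates from the nonlinearity of the link. Our question is the analogue in which the covariates are also unknown. For an unstructured binary matrix, Chang et al. [6] show that one noisy copy is not enough when the error rates are unknown, and they use replicates instead.

Two related phenomena are known. Maris and Bechger [20] found that item-specific guessing parameters are not identified when the logistic part of the model is additive. In finite mixtures, spare components slow down estimation [7], much as spare rank does here.

Our block theorem is in the spirit of Elekes and Rónyai [10]. It concerns the entrywise image of a single matrix, whereas [13] studies maps that keep the rank low on a whole class of matrices. Its proof rests on Ax's theorem [1] and analytic cell decomposition [9]. The statistical part uses the classical one-step bias correction, skeleton approximation [12], and the two-point method for confidence sets [19].

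**Notation.** For a $d_1\times d_2$ matrix $X$, we write $\|X\|=\|X\|_F/\sqrt{d_1d_2}$, and $\|X\|_{\rm op}$ is the spectral norm divided by $\sqrt{d_1d_2}$. For other arrays and for kernels, $\|\cdot\|$ is likewise the root mean square. The distance in this norm from $X$ to the matrices of rank at most $r$ is $\operatorname{dist}_r(X)$. The cut norm is
$$\|X\|_\square=\frac1{d_1d_2}\max_{I,J}\Big|\sum_{i\in I,j\in J}X_{ij}\Big|.$$
Scalar functions act entrywise, and $\circ$ is the entrywise product. The positive constants $\mathrm c,\mathrm C$ may change from line to line and never depend on $d_1,d_2$ or $n$.

## 2 Problem Setup

Put $h=2f-1$. We consider the three models of [21], with their scale parameters absorbed into $M$:

- logistic, $h(x)=\tanh(x/2)$;
- probit, $h(x)=2\Phi(x)-1$;
- Laplacian, $h(x)=\operatorname{sign}(x)(1-e^{-|x|})$.

After flipping, the bits $Y'_{ij}\in\{\pm1\}$ are independent, with
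$$\mathbb E\,Y'_{ij}=A_{ij}:=\beta\,h(M_{ij}),\qquad \beta:=1-2a. \tag{1}$$
Here $a=\mathbb E[\tau]$ if $\tau$ is drawn afresh for each entry. If one $\tau$ is shared by all entries, we condition on it and set $a=\tau$. We observe $Y'_{ij}$ for $(i,j)\in\Omega$. Write $d=d_1+d_2$ and $\varepsilon=d/n$, and assume the following.

- $(A1)$ Each index belongs to $\Omega$ independently with probability $p=n/(d_1d_2)$, and $n\ge d\log d$.
- $(A2)$ $M$ lies in $\mathcal M=\{X:\operatorname{rank}X\le r,\ \|X\|_\infty\le\alpha\}$.
- $(A3)$ $\beta\in[\beta_0,1]$, where $0<\beta_0<1$.

The link and the bounds $r,\alpha,\beta_0$ are fixed and known. Both $\beta$ and $M$ are unknown. Since $n\le d^2/4$, we have $n^{-1/2}\le\varepsilon$.

Our first estimator is joint least squares:
$$(\widetilde\beta,\widetilde M)\in\mathop{\arg\min}_{\theta\in[\beta_0,1],\,X\in\mathcal M}\ \sum_{(i,j)\in\Omega}\big(Y'_{ij}-\theta h(X_{ij})\big)^2,\qquad \widetilde A=\widetilde\beta h(\widetilde M). \tag{2}$$

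The second estimator undoes the flipping at a trial value $\theta$ and checks whether the result has rank at most $r$. Let $H$ equal $h^{-1}$ on $[-h(\alpha),h(\alpha)]$, extended by its tangent lines. Then $H'$ is bounded and Lipschitz. With $w_{ij}=\mathbf 1_{\{(i,j)\in\Omega\}}/p$, a bias-corrected estimate of $H(A/\theta)$ is
$$Z_\theta=H(\widetilde A/\theta)+\theta^{-1}H'(\widetilde A/\theta)\circ w\circ(Y'-\widetilde A).$$
We average out its noise by a map that cannot increase rank:
$$\widetilde{\mathcal S}(Z)=\frac{\widetilde S Z\widetilde S'}{d_1d_2},\qquad \widetilde S=\exp\!\Big(\frac{\widetilde A\widetilde A^\top}{d_2}-1\Big),\qquad \widetilde S'=\exp\!\Big(\frac{\widetilde A^\top\widetilde A}{d_1}-1\Big).$$
The exponentials are entrywise, so $\widetilde S$ and $\widetilde S'$ have entries in $[0,1]$. Finally, for $\theta\in[\beta_0,1]$ set
$$T(\theta)=\operatorname{dist}_r\big(\widetilde{\mathcal S}(Z_\theta)\big)+\big\|(|\widetilde A|-\theta h(\alpha))_+\big\|^2,\qquad \widehat\beta\in\arg\min T,\qquad \widehat M=H(\widetilde A/\widehat\beta). \tag{3}$$

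## 3 Main Results

Two functions govern the problem:
$$\phi_\lambda(x)=h^{-1}(\lambda h(x)),\qquad \psi(x)=h(x)/h'(x).$$
The pairs $(\beta,M)$ and $(\beta',M')$ generate the same distribution if and only if $M'=\phi_{\beta/\beta'}(M)$. Moreover, uniformly for $|x|\le\alpha$,
$$\phi_{1+\delta}(x)=x+\delta\psi(x)+\mathcal O(\delta^2). \tag{4}$$

Call a matrix a **$K$-mosaic** if its rows and its columns can each be partitioned into at most $K$ classes so that, on every block, $M_{ij}$ depends only on $i$ or only on $j$. Call it an **additive $K$-mosaic** if we only require each block to have the form $u_i+v_j$, where $u$ and $v$ may vary from block to block.

**Theorem 1 (Identifiability).** *There is $K=K(r,\alpha,\beta_0)$ such that the following hold for matrices of any size, finite or infinite.*

1. *If $\beta h(M)=\beta'h(M')$ with $M,M'\in\mathcal M$ and distinct $\beta,\beta'\in[\beta_0,1]$, then $M$ is a $K$-mosaic.*
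2. *If $M\in\mathcal M$ and $\operatorname{rank}\psi(M)\le2r$, then $M$ is a $K$-mosaic in the probit model, and an additive $K$-mosaic in the other two.*

Part 1 has a converse, up to the number of classes. Every $k$-mosaic has rank at most $2k$, and its entrywise images are again $k$-mosaics. So if $M$ is a $k$-mosaic with $2k\le r$, every $\beta'\in[\beta,1]$ explains the data equally well.

### 3.1 Upper Bound

Let $\mathcal E$ be the class in part 2 of Theorem 1: the $K$-mosaics for probit, and the additive $K$-mosaics otherwise.

**Theorem 2 (Uniform Upper Bound).** *Assume $(A1)$–$(A3)$, and suppose that $\|M-X\|\ge\eta>0$ for all $X\in\mathcal E$. With probability at least $1-\mathrm Ce^{-d}$,*
$$|\widetilde\beta-\beta|^2+\|\widetilde M-M\|^2\le \mathrm C\,\frac dn,$$
*where $\mathrm C$ depends only on $r,\alpha,\beta_0$ and $\eta$.*

The order $d/n$ is the minimax rate when the flipping rate is known (see [16] for the lower bound). To cover additive matrices, and to estimate $\beta$ sharply, we let the matrix grow with a fixed distribution of factors.

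- $(A4)$ $\beta$ is fixed and $M_{ij}=\langle x_i,y_j\rangle$. As $d_1,d_2\to\infty$, the empirical laws of the $x_i$ and the $y_j$ converge weakly to $\mu$ and $\nu$. The supports $\mathcal X,\mathcal Y$ of these laws are compact, contain the respective points, and each span $\mathbb R^{r_0}$ with $r_0\le r$. The limit matrix $\mathsf M=(\langle x,y\rangle)_{x\in\mathcal X,y\in\mathcal Y}$ satisfies $\|\mathsf M\|_\infty<\alpha$ and is not a $k$-mosaic for any finite $k$.

The convergence holds almost surely for i.i.d. factors. The estimators do not know $\mu,\nu$ or $r_0$. Under $(A4)$, constants may depend on $\mu,\nu,\beta$.

**Theorem 3 (Order of Contact).** *Under $(A4)$ there is an integer $\kappa\ge1$ such that, in $L^2(\mu\otimes\nu)$,*
$$\operatorname{dist}_r\big(\phi_{1+\delta}(\mathsf M)\big)\asymp|\delta|^\kappa\qquad(\delta\to0).$$
*Its value is as follows.*

- *Probit: $\kappa=1$.*
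- *Logistic: $\kappa=1$ unless $\mathsf M$ is an additive $K$-mosaic. In that case $\kappa\le\lfloor r/2\rfloor$, with equality if $\mathsf M$ is additive.*
- *Laplacian: $\kappa=1$ unless $\mathsf M$ is an additive $K$-mosaic. In that case $\kappa\le r-1$, with equality if $\mathsf M$ is additive and of constant sign.*

For example, suppose that $\mathcal X$ and $\mathcal Y$ have interior points. Any finite partitions then contain a row class and a column class that affinely span $\mathbb R^{r_0}$. Their block is not additive, so $\kappa=1$ for all three links. At the other extreme, $M_{ij}=u_i+v_j$ with $u_i,v_j$ uniform on $[0,\alpha/3]$ attains the largest values.

**Theorem 4 (Upper Bound).** *For every $\gamma\in(0,1)$ there is $\mathrm C_\gamma$, depending only on $\gamma,r,\alpha,\beta_0$, such that under $(A1)$–$(A3)$ the set*
$$\mathcal I=\{\theta\in[\beta_0,1]:T(\theta)\le \mathrm C_\gamma d/n\}$$
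*contains $\beta$ with probability at least $1-\gamma$. If $(A4)$ also holds, then for all large $d_1,d_2$, with probability at least $1-\gamma$,*
$$\operatorname{diam}\mathcal I+|\widehat\beta-\beta|\le \mathrm C\Big(\frac dn\Big)^{1/\kappa},\qquad \|\widehat M-M\|^2\le \mathrm C\Big[\frac dn+\Big(\frac dn\Big)^{2/\kappa}\Big].$$

Thus $M$ is recovered at the rate $d/n$ whenever $\kappa\le2$, at every sampling rate allowed by $(A1)$.

We do not know how to solve (2) in polynomial time. For the logistic and probit models, Appendix C.4 gives a polynomial-time variant. When $\kappa=1$, its squared error is $\mathcal O(\frac dn\log^r\frac nd)$.

### 3.2 Lower Bound

**Theorem 5 (Lower Bound).** *Assume $(A1)$–$(A4)$, with $d_1,d_2$ large.*

1. *Suppose that a random set covers the true value with probability at least $7/8$ at every parameter in $[\beta_0,1]\times\mathcal M$. Then at $(\beta,M)$ its diameter is at least $\mathrm c\,n^{-1/(2\kappa)}$ with probability at least $1/2$.*
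2. *If $\kappa\ge2$, there is a second parameter $(\beta',M')\in[\beta_0,1]\times\mathcal M$ with the following property. At one of the two parameters, any estimator of the matrix has squared error at least $\mathrm c\,n^{-1/\kappa}$ with probability at least $3/8$.*

For $\kappa\ge3$ and $n\gg d^{\kappa/(\kappa-1)}$, the second bound exceeds $d/n$. Not knowing one scalar then changes the rate for the whole matrix.

When $n\asymp d^2$, both bounds match Theorem 4. The two laws in part 2 have bounded $\chi^2$ divergence, so $\widehat M$ attains this rate in probability at both parameters.

**Table 1: Rates under $(A4)$ when $n\asymp d^2$.** With $a$ known, the squared error is of order $1/d$.

| Model | Limit matrix | Width for $a$ | Squared error for $M$ |
|---|---|---|---|
| Probit | any | $n^{-1/2}$ | $d^{-1}$ |
| Logistic, Laplacian | not an additive mosaic | $n^{-1/2}$ | $d^{-1}$ |
| Logistic | additive | $n^{-1/(2\lfloor r/2\rfloor)}$ | $d^{-\min\{1,\,2/\lfloor r/2\rfloor\}}$ |
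| Laplacian | additive, constant sign | $n^{-1/(2r-2)}$ | $d^{-\min\{1,\,2/(r-1)\}}$ |

An additive matrix has rank two, and its competitor uses the spare rank. Being told the exact rank would not remove the lower bound, because arbitrarily small perturbations give both matrices rank exactly $r$.

### 3.3 Proof Sketch

For Theorem 1, we view the factors of $M$ and $M'$ as solutions of a system of analytic equations. Cell decomposition places the rows and the columns on boundedly many connected manifolds on which these equations still hold. We may then differentiate along the manifolds. If $M$ varies in both directions, Ax's theorem forces some function of $M$ to be additive. Low rank then makes $M$ and $M'$ exponential polynomials of one variable, which none of the three links allows.

The exponents come from expanding $\phi_\lambda$. In the logistic model, with $q=(1-\lambda)/(1+\lambda)$,
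$$\phi_\lambda(x)=\log\frac{e^x+q}{1+qe^x}=x+\sum_{j\ge1}\frac{(-q)^j}{j}\big(e^{jx}-e^{-jx}\big). \tag{5}$$
In the Laplacian model, with $q=(1-\lambda)/\lambda$ and $x\ge0$,
$$\phi_\lambda(x)=x-\log\lambda+\sum_{j\ge1}\frac{(-q)^j}{j}e^{jx}. \tag{6}$$
At $x=u_i+v_j$, each power of $q$ costs two units of rank in (5) and one unit in (6). A wrong flipping rate stays hidden until the rank budget is spent. By part 2 of Theorem 1, the probit model cannot hide even the first-order term.

For Theorem 4, the bias correction and the averaging reduce the noise in (3) from $\sqrt{d/n}$ to $d/n$. A determinant inequality shows that the signal $|\delta|^\kappa$ survives the averaging.

## 4 Conclusion

Outside a class of block matrices, low rank alone determines the flipping rate. The cost of estimating it is governed by one integer, which separates the three standard links.

Several gaps remain. The number $K$ is not explicit, and we do not decide which mosaics with between $r/2$ and $K$ classes are ambiguous. For $n\ll d^2$, our bounds on the width, $n^{-1/(2\kappa)}$ and $(d/n)^{1/\kappa}$, do not match. It is also open whether the sharp rates can be reached in polynomial time.

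## A Proof of Theorem 1

### A.1 The local statement

In this subsection, the Laplacian $h$ and $\psi$ stand for their analytic branches $1-e^{-x}$ and $e^x-1$. The other branch reduces to this one by a change of sign.

**Lemma 6.** *Let $M(s,t)$ and $N(s,t)$ be finite sums of products $u(s)v(t)$ of real-analytic functions on an open rectangle $I\times J$. Suppose that $\partial_sM\,\partial_tM$ never vanishes.*

1. *The identity $h(N)=\lambda h(M)$ with $\lambda>0$ and $\lambda\ne1$ is impossible.*
2. *The identity $N=\psi(M)$ is impossible in the probit model, and it implies $\partial_s\partial_tM=0$ in the other two.*

*Proof.* Let $\mathcal F$ be the fraction field of the analytic functions on $I$. Ax's theorem [1] states that if $g_1,\dots,g_m$ are analytic and their derivatives are linearly independent over $\mathbb Q$, then $\mathbb R(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ has transcendence degree at least $m+1$ over $\mathbb R$. We begin with two claims.

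*Claim A. Let $g_1,\dots,g_\ell$ be analytic on $I\times J$, and let $V\subset\mathcal F$ be a field, finitely generated over $\mathbb R$, that contains every $g_l(\cdot,t)$. Suppose that for each $t$ the functions $e^{g_l(\cdot,t)}$ are algebraically dependent over $V$. Then a nontrivial integer combination of the $g_l$ has the form $\xi(s)+\zeta(t)$.*

Let $m\ge1$ bound the transcendence degree of $V$. For any $t_1,\dots,t_m$, the $m\ell$ functions $g_l(\cdot,t_j)$ and their exponentials have transcendence degree at most $m+m(\ell-1)=m\ell$. By Ax's theorem,
$$\sum_{l,j}k_{lj}\,\partial_sg_l(\cdot,t_j)\equiv0$$
for some nonzero integer array $k$. Each $k$ defines a closed subset of $J^m$, so by Baire's theorem one $k$ works on an open set. Differentiate in a variable $t_j$ whose coefficients are not all zero. This gives $\partial_t\partial_s\sum_lk_{lj}g_l=0$ on an open set, and hence everywhere.

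*Claim B. Suppose that $N$ is an analytic function of $M$, and that $\chi(M)=\xi(s)+\zeta(t)$ for a nonconstant analytic $\chi$. Then on a smaller rectangle $M=P(z)$ and $N=Q(z)$, where $z=\xi+\zeta$ and $P,Q$ are exponential polynomials.*

Shrink the rectangle so that $\chi'(M)\ne0$. Then $\xi,\zeta$ are coordinates, and $P,Q$ exist as analytic functions. Differentiate $P(\xi+\zeta)=\sum_ku_k(\xi)v_k(\zeta)$ repeatedly in $\zeta$ at a fixed point. All derivatives of $P$ lie in one finite-dimensional space, so $P$ solves a linear differential equation with constant coefficients. The same holds for $Q$. This is Levi-Civita's classical argument. Analytic identities between $P$ and $Q$ extend to all of $\mathbb C$.

From now on, $V$ is generated by the $s$-factors of $M$ and $N$ and their first derivatives.

*Part 1, logistic and Laplacian.* The identity reads, respectively,
$$e^N(1+qe^M)=e^M+q\quad(0<|q|<1),\qquad e^{-N}=1-\lambda+\lambda e^{-M}.$$
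By Claim A, a nontrivial combination $k_1M+k_2N$ is additive. It is a nonconstant function of $M$, since $N$ is not an affine function of $M$. So Claim B applies. In the logistic case, the entire function $e^P$ omits $0$ and $-q$. In the Laplacian case, $e^{-P}$ omits $0$ and $(\lambda-1)/\lambda$. By Picard's theorem $P$ is constant, a contradiction.

*Part 1, probit.* Differentiating in $s$ gives
$$e^{(N^2-M^2)/2}=\partial_sN/(\lambda\,\partial_sM),$$
which lies in $V$ for each $t$. By Claim A, $N^2-M^2$ is additive.

The function $\phi_\lambda(x)^2-x^2$ is not constant. Otherwise $\phi_\lambda'=\lambda e^{(\phi_\lambda^2-x^2)/2}$ would be a positive constant, forcing $\phi_\lambda(x)=x$ and $\lambda=1$. Claim B therefore gives
$$(Q-P)(Q+P)=z,\qquad Q'=\lambda e^{z/2}P'.$$
By Hadamard's factorization theorem, the two factors are $be^{\rho z}$ and $b^{-1}ze^{-\rho z}$ in some order. Hence $P'$ and $Q'$ both have the set of exponents $\{\rho,-\rho\}$. The second identity shifts this finite set by $1/2$, a contradiction.

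*Part 2, logistic and Laplacian.* Here $N=\sinh M$ or $N=e^M-1$. So $e^{M(\cdot,t)}$ is algebraic over $V$, and Claim A shows that $M$ is additive.

*Part 2, probit.* Here $\psi'=x\psi+1$. The function $\psi$ is entire and is not a polynomial, so it is transcendental.

Following the method of [1], we work with the Kähler differentials of $\mathcal F$ over $\mathbb R$ and the Lie derivative $L(g\,\mathrm dk)=g'\,\mathrm dk+g\,\mathrm d(k')$. Differentials of algebraically independent elements are linearly independent over $\mathcal F$. For each $t$, put
$$x=M(\cdot,t),\qquad y=N(\cdot,t),\qquad g_t=x^2/2,\qquad \omega_t=\mathrm dy-(xy+1)\,\mathrm dx .$$
Since $x$ and $y$ are algebraically independent, $\omega_t\neq0$. From $y'=(xy+1)x'$ we get
$$L\omega_t=x'(x\,\mathrm dy+y\,\mathrm dx)-(x'y+xy')\,\mathrm dx=g_t'\,\omega_t .$$

All the $\omega_t$ lie in the $V$-span of the differentials of a transcendence basis of $V$. Choose a maximal $V$-independent subfamily $\omega_{t_1},\dots,\omega_{t_k}$. It is also independent over $\mathcal F$. For any $t$, write $\omega_t=\sum_jc_j\omega_{t_j}$ with $c_j\in V$. Applying $L$ and comparing coefficients gives
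$$c_j'=c_j(g_t-g_{t_j})'.$$
Some $c_j$ is nonzero, so $e^{g_t}$ is a constant multiple of $c_je^{g_{t_j}}$.

Thus every $e^{g_t}$ lies in the finitely generated field $V(e^{g_{t_1}},\dots,e^{g_{t_k}})$. By Claim A, $M^2$ is additive. Claim B then yields an entire $P$ with $P(z)^2=z$, which is impossible. ∎

### A.2 From matrices to manifolds

**Lemma 7.** *Let $R(x,y,\lambda)$ be real-analytic on $\mathbb R^m\times\mathbb R^m\times\mathbb R$, let $B\subset\mathbb R^m$ be a compact cube, and let $\lambda$ range over a compact interval. There is $K$ such that, for every $\lambda$ and every $Y\subset B$, the set*
$$Z=\{x\in B:R(x,y,\lambda)=0\text{ for all }y\in Y\}$$
*is a union of at most $K$ connected analytic manifolds.*

*Proof.* The restriction of $R$ to a compact box is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. By analytic cell decomposition [9], the members of a definable family of sets are unions of boundedly many connected analytic manifolds, called cells. These cells again form definable families.

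We show by induction on $j$ that, for every definable family of sets $D\subset B$ of dimension at most $j$, the sets $D\cap Z$ are unions of boundedly many connected analytic manifolds, uniformly in $D,\lambda,Y$. The case of empty sets starts the induction.

Let $C$ be a cell of $D$. If $C\subset Z$, keep it. Otherwise there is $y\in Y$ such that $R(\cdot,y,\lambda)$ is not identically zero on $C$. By analyticity, its zero set $C'$ in $C$ has dimension less than $j$, and $C\cap Z=C'\cap Z$. As $C$, $y\in B$ and $\lambda$ vary, the proper zero sets $C'$ form a definable family, so the induction hypothesis applies. Taking $D=B$ finishes the proof. ∎

We also need **bounded factors**. If $X$ is bounded and has rank $k$, choose $k$ columns whose determinant, in a fixed basis of the column space, is at least half the supremum in absolute value. By Cramer's rule,
$$X_{ij}=\langle u_i,v_j\rangle,\qquad\|u_i\|_\infty\le\|X\|_\infty,\quad\|v_j\|_\infty\le2 .$$

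*Proof of Theorem 1.* Let $N=M'$ in part 1 and $N=\psi(M)$ in part 2. Take bounded factors $M_{ij}=\langle u_i,v_j\rangle$ and $N_{ij}=\langle u_i',v_j'\rangle$. The points $x_i=(u_i,u_i')$ and $y_j=(v_j,v_j')$ lie in a fixed cube $B\subset\mathbb R^{3r}$. Regard $M$ and $N$ as bilinear functions of $(x,y)$.

Let $R=h(N)-\lambda h(M)$ with $\lambda=\beta/\beta'$ in part 1, and $R=N-\psi(M)$ in part 2. In the Laplacian model, let $R$ be the product of these expressions over the two branches. Then $R$ is analytic and vanishes at every $(x_i,y_j)$.

Apply Lemma 7 with $Y=\{y_j\}$. This covers the $x_i$ by at most $K$ manifolds, with union $Z$. Apply it again, with the roles exchanged and $Y=Z$, to cover the $y_j$. On each product $U\times U'$ of these manifolds, $R$ vanishes identically. In the Laplacian model, one of its two factors does.

If $\mathrm d_xM\equiv0$ or $\mathrm d_yM\equiv0$ on $U\times U'$, then $M$ depends on only one argument there. Otherwise, both directional derivatives are nonzero for a dense set of points and tangent directions. At such a point, restrict $M$ and $N$ to two lines in analytic charts and apply Lemma 6.

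This gives a contradiction, except in part 2 for the logistic and Laplacian models. There it gives $\mathrm d_x\mathrm d_yM=0$ on a dense set, and hence everywhere. By connectedness, $M$ is then additive on $U\times U'$.

Assigning each row and each column to one manifold that contains it gives the required partitions. ∎

## B Proofs of Theorems 3 and 5

For a matrix or kernel $X$, let $\Lambda_jX$ be the array of minors $\det[X(x_k,y_l)]_{k,l\le j}$, indexed by all $j$-tuples of rows and of columns. The Cauchy–Binet formula gives
$$\|\Lambda_jX\|^2=(j!)^2e_j,$$
where $e_j$ is the $j$th elementary symmetric function of the squared normalized singular values $\sigma_k^2$. Every set of $j+1$ indices contains one larger than $j$, so $e_{j+1}\le e_j\sum_{k>j}\sigma_k^2$. Therefore
$$\|\Lambda_{j+1}X\|\le(j+1)\,\|\Lambda_jX\|\,\operatorname{dist}_j(X). \tag{7}$$

### B.1 Proof of Theorem 3

*Existence of $\kappa$.* Put $\mathsf F_\delta=\phi_{1+\delta}(\mathsf M)$. For all three links, this is a power series in $\delta$ with continuous coefficients, uniformly convergent for small $\delta$. By part 1 of Theorem 1, its rank exceeds $r$ for small $\delta\neq0$. So for $j=r$ and $j=r+1$,
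$$\Lambda_j\mathsf F_\delta=\delta^{m_j}W_j+\mathcal O(|\delta|^{m_j+1}) \tag{8}$$
uniformly, with $m_j$ finite and $W_j$ continuous and not identically zero. Set $\kappa=m_{r+1}-m_r$. Then (7) gives $\operatorname{dist}_r(\mathsf F_\delta)\ge \mathrm c|\delta|^\kappa$.

For the reverse inequality, choose $r$-tuples with $W_r(\mathbf x,\mathbf y)\ne0$ and form the skeleton approximation
$$\mathsf M_\delta(x,y)=\mathsf F_\delta(x,\mathbf y)\,\mathsf F_\delta(\mathbf x,\mathbf y)^{-1}\,\mathsf F_\delta(\mathbf x,y).$$
By the Schur complement formula, its error is a minor of size $r+1$ divided by $\det\mathsf F_\delta(\mathbf x,\mathbf y)$. Hence
$$\operatorname{rank}\mathsf M_\delta\le r,\qquad\|\mathsf M_\delta-\mathsf F_\delta\|_\infty\le \mathrm C|\delta|^\kappa . \tag{9}$$
Also $\kappa\ge1$, because $\|\mathsf F_\delta-\mathsf M\|=\mathcal O(|\delta|)$.

*The case $\kappa=1$.* By (4),
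$$\operatorname{dist}_r(\mathsf F_\delta)\ge|\delta|\operatorname{dist}_{2r}(\psi(\mathsf M))-\mathcal O(\delta^2).$$
So $\kappa=1$ unless $\operatorname{rank}\psi(\mathsf M)\le2r$. By part 2 of Theorem 1, it remains to treat additive $K$-mosaics in the logistic and Laplacian models.

*Additive mosaics.* Some block $u+v$ has infinitely many values of both $u$ and $v$. Otherwise, refining the partitions would make $\mathsf M$ a mosaic. In particular $r\ge2$.

In the logistic model, let $k=\lfloor r/2\rfloor$, and choose $2k+2>r$ distinct values of $u$ and of $v$ in this block. Note that $|q|\asymp|\delta|$. By (5), the corresponding submatrix of $\mathsf F_\delta$ is
$$UDV^\top+\mathcal O(|\delta|^{k+1}).$$
Here $U$ and $V$ list the values of the functions $1,z,e^{\pm z},\dots,e^{\pm kz}$ at the chosen points, and $\sigma_{\min}(D)\asymp|\delta|^k$.

By Rolle's theorem, a nonzero combination of these $2k+2$ functions has at most $2k+1$ real zeros. So $U$ and $V$ are invertible, and the submatrix has smallest singular value at least $\mathrm c|\delta|^k$. Comparing with (9) gives $\kappa\le k$.

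If $\mathsf M$ is additive, truncate (5) to $j<k$. The result has rank at most $2k\le r$ and error $\mathcal O(|\delta|^k)$, so $\kappa=k$.

In the Laplacian model, take $2r+1$ distinct values of $u$ and of $v$. If the two medians have nonnegative sum, keep the largest $r+1$ values of each. Otherwise keep the smallest $r+1$. The resulting submatrix has constant sign, which we may take to be nonnegative because $\phi_\lambda$ is odd.

Repeat the argument with (6), with $k=r-1$, and with the $r+1$ functions $1,z,e^z,\dots,e^{kz}$. This gives $\kappa\le r-1$. If $\mathsf M$ is additive and of constant sign, truncating (6) to $j<k$ leaves rank at most $r$, so equality holds. ∎

### B.2 Proof of Theorem 5

Take $|\delta|=\mathrm c_0n^{-1/(2\kappa)}$, with the sign chosen so that $\beta'=\beta/(1+\delta)\in[\beta_0,1]$. Let $M'_{ij}=\mathsf M_\delta(x_i,y_j)$. By (9) and $\|\mathsf M\|_\infty<\alpha$, we have $M'\in\mathcal M$ for large $n$.

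The two mean matrices differ entrywise by at most $\mathrm C|\delta|^\kappa$, and both are bounded by $h(\alpha)<1$. The two laws of the observations therefore satisfy
$$1+\chi^2\le(1+\mathrm Cp|\delta|^{2\kappa})^{d_1d_2}\le\exp(\mathrm C\mathrm c_0^{2\kappa}).$$
For small $\mathrm c_0$, their total variation distance is at most $1/4$.

Under $(\beta,M)$, a set as in part 1 contains both $\beta$ and $\beta'$ with probability at least $1-\frac18-\frac18-\frac14=\frac12$. Since $|\beta-\beta'|\asymp|\delta|$, this proves part 1.

If $\kappa\ge2$, then (4) and (9) give $M'-M=\delta\psi(M)+\mathcal O(\delta^2)$. Since $\|\psi(M)\|\to\|\psi(\mathsf M)\|>0$, we get $\|M'-M\|\asymp|\delta|$. The events $\|\widehat M-M\|<\frac12\|M'-M\|$ and $\|\widehat M-M'\|<\frac12\|M'-M\|$ are disjoint for any estimator $\widehat M$. So the two failure probabilities sum to at least $3/4$, which proves part 2. ∎

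## C Proofs of the Upper Bounds

### C.1 Concentration

Suppose that $E$ has independent centered entries, bounded by $\mathrm C/p$ and with variance at most $\mathrm C/p$. By [2], its expected spectral norm is at most $\mathrm C(\sqrt{d/p}+\sqrt{\log d}/p)$. Since $pd\ge\log d$ under $(A1)$,
$$\mathbb E\|E\|_{\rm op}\le \mathrm C\sqrt\varepsilon. \tag{10}$$

**Lemma 8.** *For $y=\pm1$, let $\varphi_\theta(b,y)$ be Lipschitz in $(b,\theta)\in[-1,1]\times[\beta_0,1]$. For deterministic $B$, put*
$$G_\theta(B)_{ij}=w_{ij}\varphi_\theta(B_{ij},Y'_{ij})-\mathbb E\,\varphi_\theta(B_{ij},Y'_{ij}).$$
*With probability at least $1-\mathrm Ce^{-d}$, simultaneously for all $\theta$ and all $B=\beta'h(X)$ with $\beta'\in[\beta_0,1]$ and $X\in\mathcal M$,*
$$\|G_\theta(B)-G_\theta(A)\|_\square\le \mathrm C\big(\sqrt\varepsilon\,\|B-A\|+\varepsilon\big).$$

*Proof.* With probability at least $1-e^{-n}$, we have $|\Omega|\le5n$. On this event, moving $\theta$ or $\beta'$ by $\varepsilon$ changes both sides by $\mathcal O(\varepsilon)$. We may thus restrict them to grids of $\mathcal O(d)$ points.

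Fix grid values, a rectangle $I\times J$, and a radius $\rho=2^k\sqrt\varepsilon\le4$ with $k\ge0$. Let $\mathcal B$ be the set of $X\in\mathcal M$ with $\|\beta'h(X)-A\|\le\rho$, and suppose that it contains some $X_0$. Define
$$\Xi=\sup_{X\in\mathcal B}\frac1{d_1d_2}\Big|\sum_{(i,j)\in I\times J}\big(G_\theta(\beta'h(X))-G_\theta(A)\big)_{ij}\Big|.$$

For $X\in\mathcal B$, the difference $X-X_0$ has rank at most $2r$ and satisfies $\|X-X_0\|\le\mathrm C\rho$. So its nuclear norm is at most $\mathrm C\rho\sqrt{d_1d_2}$. The term at $X_0$ has expectation at most $\mathrm C\rho/\sqrt n$. For the increments from $X_0$, use symmetrization, the contraction principle [18], and (10) for the randomly signed matrix $w$. Together these give $\mathbb E\,\Xi\le\mathrm C\rho\sqrt\varepsilon$.

The summands are bounded by $\mathrm C/n$, and their total variance is at most $\mathrm C\rho^2/n$. By Talagrand's inequality [3], with probability at least $1-e^{-3d}$,
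$$\Xi\le2\,\mathbb E\,\Xi+\mathrm C\rho\sqrt{d/n}+\mathrm Cd/n .$$
Take a union bound over the $\mathcal O(2^dd^3)$ choices. For each $B$, use the smallest admissible $\rho\ge\|B-A\|$. ∎

Apply the lemma with $\varphi=(y-b)^2$. The optimality of (2) gives $\|\widetilde A-A\|^2\le\|G(\widetilde A)-G(A)\|_\square$. Hence, with probability at least $1-\mathrm Ce^{-d}$,
$$\|\widetilde A-A\|^2\le\mathrm C\varepsilon. \tag{11}$$

### C.2 Proof of Theorem 2

We have $\|\widetilde M-M\|\le\mathrm C(\|\widetilde A-A\|+|\widetilde\beta-\beta|)$. By (11), it suffices to prove
$$\|\beta'h(X)-\beta h(M)\|\ge\mathrm c\,|\beta'-\beta|$$
for all $\beta'\in[\beta_0,1]$ and $X\in\mathcal M$, uniformly over all dimensions and all $(\beta,M)$ in the theorem.

Suppose that the ratio of the left side to $|\beta'-\beta|$ tends to zero along a sequence. Take bounded factors of $M$ and $X$, and concatenate them as in Appendix A.2. Pass to a subsequence along which $\beta$, $\beta'$ and the empirical laws of the row and column factors converge. Let $\mathsf M$ and $\mathsf X$ be the limit matrices on the supports of the limit laws.

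If $\beta$ and $\beta'$ have different limits, then $\beta h(\mathsf M)=\beta'h(\mathsf X)$ holds for these limits. So $\mathsf M\in\mathcal E$ by part 1 of Theorem 1.

Otherwise $\delta=\beta/\beta'-1\to0$ and $\|X-\phi_{1+\delta}(M)\|=o(|\delta|)$. By (4), $\operatorname{dist}_{2r}(\psi(M))\to0$. By (7), all minors of size $2r+1$ of $\psi(\mathsf M)$ vanish. So $\mathsf M\in\mathcal E$ by part 2 of Theorem 1.

In either case, replace each factor by a nearest point of the limit support. By weak convergence, this changes $M$ by $o(1)$ in norm, and it produces a matrix in $\mathcal E$. This contradicts the separation $\eta$. ∎

### C.3 Proof of Theorem 4

*Step 1: the noise has order $\varepsilon$.* Take $\varphi_\theta(b,y)=\theta^{-1}H'(b/\theta)(y-b)$ in Lemma 8, and put $E_\theta=G_\theta(A)$. Taylor's formula gives
$$Z_\theta-H(A/\theta)=R_\theta+\big[G_\theta(\widetilde A)-G_\theta(A)\big]+E_\theta,$$
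where $|R_\theta|\le\mathrm C(\widetilde A-A)^2$ entrywise.

Since $\widetilde S$ and $\widetilde S'$ have entries in $[0,1]$, we have $\|\widetilde{\mathcal S}(Z)\|_\infty\le\|Z\|_\square$ for every $Z$. By Lemma 8 and (11), the first two terms therefore contribute $\mathcal O(\varepsilon)$.

For the last term, define $S,S',\mathcal S$ using $A$ in place of $\widetilde A$. Both $\|\widetilde S-S\|$ and $\|\widetilde S'-S'\|$ are at most $2\|\widetilde A-A\|$, so
$$\|\widetilde{\mathcal S}(E_\theta)\|\le\|\mathcal S(E_\theta)\|+4\|\widetilde A-A\|\,\|E_\theta\|_{\rm op}.$$
The map $\mathcal S$ is deterministic, so a variance computation gives $\mathbb E\|\mathcal S(E_\theta)\|\le\mathrm Cn^{-1/2}\le \mathrm C\varepsilon$. By (10), $\mathbb E\|E_\theta\|_{\rm op}\le\mathrm C\sqrt\varepsilon$. The same bounds hold for $\partial_\theta E_\theta$ at almost every $\theta$. Integrating in $\theta$ extends them to the suprema over $\theta$.

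By Markov's inequality, there is an event of probability at least $1-\gamma$ on which
$$\|\widetilde A-A\|^2+\sup_\theta\big\|\widetilde{\mathcal S}\big(Z_\theta-H(A/\theta)\big)\big\|\le\mathrm C_\gamma\varepsilon. \tag{12}$$
Bounded values of $d$ are absorbed into $\mathrm C_\gamma$. We work on this event.

At $\theta=\beta$, we have $H(A/\beta)=M$ and $|A|\le\beta h(\alpha)$. So (12) gives $T(\beta)\le\mathrm C_\gamma\varepsilon$, and both $\beta$ and $\widehat\beta$ lie in $\mathcal I$. This proves coverage. Moreover, every $\theta\in\mathcal I$ satisfies
$$\operatorname{dist}_r\big(\widetilde{\mathcal S}(H(A/\theta))\big)\le\mathrm C\varepsilon,\qquad\big\|(|A|-\theta h(\alpha))_+\big\|^2\le\mathrm C\varepsilon. \tag{13}$$

*Step 2: averaging preserves the signal.* Assume $(A4)$, and put $\mathsf A=\beta h(\mathsf M)$. By multilinearity, $\Lambda_j\widetilde{\mathcal S}(X)$ is obtained from $\Lambda_jX$ by applying $\widetilde S/d_1$ in each row argument and $\widetilde S'/d_2$ in each column argument. Call this operation $\widetilde{\mathcal S}_j$. It does not increase the supremum norm.

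Let $W$ be a continuous function on $\mathcal X^j\times\mathcal Y^j$ that is not identically zero, evaluated at the factors of $M$. We claim that, uniformly on the event (12),
$$\|\widetilde{\mathcal S}_jW\|\ \text{converges to a positive limit}. \tag{14}$$

By (12) and weak convergence, the limit is $\|(\mathsf S^{\otimes j}\otimes\mathsf S'^{\otimes j})W\|$. Here $\mathsf S$ is the operator on $L^2(\mu)$ with kernel
$$\exp\Big(\int\mathsf A(x,y)\mathsf A(x',y)\,d\nu(y)-1\Big),$$
and $\mathsf S'$ is defined symmetrically. Expanding the exponential gives
$$\langle g,\mathsf Sg\rangle=e^{-1}\sum_{k\ge0}\frac1{k!}\int\Big(\int g(x)\prod_{l=1}^k\mathsf A(x,y_l)\,d\mu(x)\Big)^2d\nu^{\otimes k}.$$

If this vanishes, then $g$ is orthogonal to the algebra generated by $1$ and the functions $\mathsf A(\cdot,y)$, $y\in\mathcal Y$. This algebra separates points, because $\mathcal Y$ spans $\mathbb R^{r_0}$. By the Stone–Weierstrass theorem, $g=0$. So $\mathsf S$ and $\mathsf S'$ are injective, as are their tensor products. This proves (14).

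*Step 3: the width.* We first show that $\mathcal I$ shrinks to $\beta$, uniformly on (12). Otherwise, points satisfying (13) converge along a subsequence to some $\theta\ne\beta$. The second bound in (13) gives $|\mathsf A|\le\theta h(\alpha)$. Hence $\mathsf M'=H(\mathsf A/\theta)$ is bounded by $\alpha$ and satisfies $\theta h(\mathsf M')=\beta h(\mathsf M)$.

By Theorem 1 and $(A4)$, the rank of $\mathsf M'$ exceeds $r$. Applying (14) to $\Lambda_{r+1}\mathsf M'$, and then (7), contradicts the first bound in (13).

Now let $\theta\in\mathcal I$, and put $\delta=\beta/\theta-1=o(1)$. Since $\|\mathsf M\|_\infty<\alpha$, we have $H(A/\theta)=\phi_{1+\delta}(M)$. Let $X=\widetilde{\mathcal S}(\phi_{1+\delta}(M))$. By (8) and (14),
$$\|\Lambda_{r+1}X\|\ge\mathrm c|\delta|^{m_{r+1}},\qquad\|\Lambda_rX\|\le\mathrm C|\delta|^{m_r}.$$
Together with (7) and (13), this gives $|\delta|^\kappa\le\mathrm C\varepsilon$. The bounds on $\operatorname{diam}\mathcal I$ and $|\widehat\beta-\beta|$ follow. Finally, $H$ is Lipschitz, so
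$$\|\widehat M-M\|\le\mathrm C\big(\|\widetilde A-A\|+|\widehat\beta-\beta|\big)\le\mathrm C\big(\varepsilon^{1/2}+\varepsilon^{1/\kappa}\big).\qquad∎$$

### C.4 A polynomial-time variant

Assume $(A1)$–$(A4)$ in the logistic or probit model. Obtain $\check A$ by soft-thresholding the normalized singular values of $w\circ Y'$ at level $\mathrm C_\gamma\sqrt\varepsilon$. By (10), with probability at least $1-\gamma$ this level exceeds $2\|w\circ Y'-A\|_{\rm op}$. On that event, the oracle inequality of [17, Theorem 1] gives
$$\|\check A-A\|^2\le\min_k\big(\operatorname{dist}_k(A)^2+\mathrm Ck\varepsilon\big).$$

As in [22], approximate the analytic function $h$ on $[-\alpha,\alpha]$ by a polynomial of degree $m$, with error $\mathrm Ce^{-\mathrm cm}$. This polynomial maps $M$ to a matrix of rank at most $(m+1)^r$. Taking $m\asymp\log(1/\varepsilon)$ gives $\|\check A-A\|\le\mathrm C\Delta$, where $\Delta^2=\varepsilon\log^r(1/\varepsilon)$.

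Let $\check\beta$ minimize
$$\operatorname{dist}_r\big(H(\check A/\theta)\big)+\big\|(|\check A|-\theta h(\alpha))_+\big\|$$
over a grid of mesh $\varepsilon$ in $[\beta_0,1]$. This takes $\mathcal O(d)$ singular value decompositions.

Replacing $\check A$ by $A$ changes the criterion by $\mathcal O(\Delta)$, and the criterion is $\mathcal O(\Delta)$ at the grid point nearest $\beta$. So both terms, computed with $A$, are $\mathcal O(\Delta)$ at $\check\beta$. Step 3, with the identity in place of $\widetilde{\mathcal S}$, now gives $|\check\beta-\beta|\le\mathrm C\Delta^{1/\kappa}$ for large dimensions. Hence
$$\|H(\check A/\check\beta)-M\|^2\le\mathrm C\Big(\frac dn\log^r\frac nd\Big)^{1/\kappa}.\qquad∎$$
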